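\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thm-restate}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator*{\E}{\mathbb E}
\newcommand{\Ind}{\mathbb I}
\newcommand{\sD}{{\mathscr D}}
\newcommand{\sF}{{\mathscr F}}
\newcommand{\sH}{{\mathscr H}}
\newcommand{\sR}{{\mathscr R}}
\newcommand{\sS}{{\mathscr S}}
\newcommand{\sT}{{\mathscr T}}
\newcommand{\sV}{{\mathscr V}}
\newcommand{\sX}{{\mathscr X}}
\newcommand{\sY}{{\mathscr Y}}
\newcommand{\e}{\epsilon}
\newcommand{\Ot}{\widetilde O}

\declaretheorem{theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Learning to Reject without a Fixed Predictor:\\ Optimal Annotation Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

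\begin{document}
\maketitle

\begin{abstract}
We consider learning a predictor and a rejector jointly when an output is correct if it is equivalent to a reference, and only an annotator can say whether it is. If the unknown equivalence relation lies in a family of VC dimension $d$, we prove that $\Theta\big(d/(\e(1-c+\e))\big)$ annotations are sufficient, and in the worst case necessary, to come within $\e$ of the best predictor-rejector pair at rejection cost $c$. This number does not depend on the families of predictors and rejectors or on the number of possible outputs, and the annotations are collected in one batch. Every finite symmetric similarity relation that is not transitive gives a family for which no such bound holds. We also show that the minimax price of fixing the predictor before annotating is exactly $c^2/4$.
\end{abstract}

\section{Introduction}

A language model that rewrites a sentence or answers a question will sometimes produce text that is wrong. When such errors are costly, the model should be allowed to abstain. In text generation, however, deciding whether an output is wrong often takes a human reader. How many human judgments are needed to learn both what to say and when to abstain?

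The analysis of abstention at a fixed cost $c$ goes back to \citet{Chow1970}. \citet{CDM2016} showed that a predictor and a rejector should in general be trained together, and \citet{MMZ2024} developed this approach for many classes. The gap between joint and staged training was studied by \citet{Charusaie2022}. All of this work assumes that the learner can compute the loss of any output on any training example.

\citet{MACC2023} observed that this assumption fails in tasks such as \emph{decontextualization} \citep{Choi2021}. A training example contains one reference $y$, any sufficiently similar output is correct, and the similarity measure is available only through an annotator. They therefore gave up joint training. In their two-step method, a predictor is trained and fixed, its outputs are annotated, and a rejector is learned from the annotations. They noted that these annotations are costly and cannot serve another predictor. Their guarantee compares the result only with other rejectors for the same predictor.

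A natural remedy is to train a \emph{judge} on the annotations and then optimize against the judge. But a judge is reliable only on outputs like those it was trained on, and optimization finds the others \citep{Gao2023}. Guarantees for this approach typically assume that the model whose outputs were annotated already covers the outputs of the best predictor \citep{Huang2025}. That assumption can fail even for the true distribution of the references, since the best predictor may use wordings that no reference ever uses.

Recent work on learning with many correct answers does not remove this difficulty. \citet{Joshi2025} and \citet{CM2026} compete with a demonstrator over a finite family of rewards. Here the demonstrator is too weak a benchmark. If references split $90\%$ to $10\%$ between two meanings, a perfect imitator agrees with the reference $82\%$ of the time, while the best predictor agrees $90\%$ of the time. \citet{Pour2026} and \citet{Hanneke2026} give agnostic guarantees with correctness feedback, but these bounds grow polynomially with the number of outputs. \citet{HKKT2018} showed that improper learning can reduce the number of validity queries exponentially. In their setting validity does not depend on a reference, and the queries are adaptive and grow in number with the complexity of the generative models.

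We show that joint learning is possible, and we determine its annotation cost up to a constant factor. The property that we use is that \emph{having the same meaning} is transitive. Suppose that the annotator follows an equivalence relation from a family of VC dimension $d$. Then the minimax number of annotations needed to come within $\e$ of the best pair in a family $\sH$ is
\[
\Theta\left(\frac{d}{\e\,(1-c+\e)}\right).
\]
We assume nothing about the distribution or about the accuracy of the pairs in $\sH$. The complexity of $\sH$ affects only the number of ordinary, unannotated training examples. The reject option itself saves annotations: the rate is $d/\e$ for $c\le 1/2$, and it rises to $d/\e^2$ as rejecting becomes as costly as an error. We also show that the two-step method loses only $c^2/4$ relative to joint learning when its predictor is trained suitably, and that no way of training it does better in the worst case. These results are statistical, and we make no claim of computational efficiency.

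Our method learns, from references alone, one randomized predictor that produces a paraphrase of the best predictor's output sufficiently often on the inputs worth answering. Only this predictor is annotated. The construction draws on several known ideas. Its basic step is the game of \citet{SS2007}, solved on a sample that contains the test input, in the leave-one-out manner of \citet{HLW1994}. Matching references on a family of tests is a form of outcome indistinguishability \citep{Dwork2021}, and \citet{Casacuberta2026} iterate such a step to obtain agnostic learning with binary labels. Reducing a large label space to a list is a standard tool in multi-class learning \citep{Brukhim2022,Cohen2025}. Our weights are those of MadaBoost \citep{DW2000}.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:methods} describes the two methods that we compare. Section~\ref{sec:cover} constructs the predictor to be annotated. Section~\ref{sec:bound} contains the main upper and lower bounds. Section~\ref{sec:price} gives the price of a fixed predictor, and Section~\ref{sec:limits} shows that transitivity and paraphrasing are both needed. All proofs are in the appendix.

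\section{Learning problem}
\label{sec:problem}

Let $\sX$ and $\sY$ be countable sets of input and output sequences, and let $\sD$ be an unknown distribution over $\sX\times\sY$. An \emph{example} is a draw $(x,y)\sim\sD$, and $y$ is its \emph{reference}. We identify a predictor $f\colon\sX\to\sY$ and a rejector $r\colon\sX\times\sY\to\mathbb R$ with the function
\[
h(x)=\begin{cases} f(x) & \text{if } r(x,f(x))>0,\\ \bot & \text{otherwise,}\end{cases}
\]
where $\bot$ denotes rejection, and we call $h$ a \emph{pair}. The learner competes with a family $\sH$ of pairs, for instance all those formed from a family of predictors $\sF$ and a family of rejectors $\sR$. It may return any randomized pair $g$, that is, a distribution $g(\cdot\mid x)$ over $\sY\cup\{\bot\}$ for each $x$.

Fix a rejection cost $c\in(0,1)$ and write $p=1-c$. A \emph{judge} is a function $J\colon\sX\times\sY\times\sY\to[0,1]$, where $J(x,y,z)$ scores the output $z$ against the reference $y$. The rejection loss under $J$ and its expectation are
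\[
\ell_J(g,x,y)=\sum_{z\in\sY}g(z\mid x)\big(1-J(x,y,z)\big)+c\,g(\bot\mid x),
\qquad
R_J(g)=\E_{(x,y)\sim\sD}[\ell_J(g,x,y)].
\]

\textbf{Distribution model}. We adopt the non-deterministic model of \citet{MACC2023}. Each example has an unknown set $A_{x,y}\subseteq\sY$ of acceptable outputs. The \emph{annotator} is the judge $a(x,y,z)=\Ind_{z\in A_{x,y}}$, and the objective is to minimize $R_a$. An \emph{annotation} is one evaluation of $a$ during training. Our algorithms request annotations only on sampled examples. Our lower bounds allow adaptive requests on arbitrary triples.

\textbf{Similarity measures}. The learner knows a family $\sS$ of $\{0,1\}$-valued judges. In the main case, each $s\in\sS$ is an \emph{equivalence relation}, meaning that $s(x,\cdot,\cdot)$ is reflexive, symmetric and transitive for every $x$. For decontextualization, two sentences are related when they are equal, or when both stand alone and have the same truth conditions. Such relations are also used to measure the uncertainty of language models \citep{Kuhn2023}. We place no bound on the number or size of the equivalence classes, and different references for one input need not be equivalent.

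To cover similarity defined by a distance as well, we let each $s\in\sS$ come with a $\{0,1\}$-valued judge $s^\circ$ such that
\begin{equation}
\label{eq:trans}
s^\circ(x,y,z)=s^\circ(x,y',z)=1\quad\Longrightarrow\quad s(x,y,y')=1.
\end{equation}
For an equivalence relation we always take $s^\circ=s$. For input-dependent pseudometrics $\rho_x$, the triangle inequality gives \eqref{eq:trans} with $s^\circ=\Ind_{\rho_x(y,z)\le1}$ and $s=\Ind_{\rho_x(y,z)\le2}$.

\textbf{Complexity measures}. Let $d$ be the VC dimension of $\sS$ as a family of functions of triples. For $s\in\sS$ and $h\in\sH$, define the \emph{target}
\[
v_{s,h}(x,y)=\begin{cases}s^\circ(x,y,h(x)) & \text{if } h(x)\ne\bot,\\ 0&\text{otherwise.}\end{cases}
\]
For an equivalence relation, $v_{s,h}(x,\cdot)$ indicates the paraphrases of $h(x)$. Let $\sV$ be the family of all targets. We assume that its VC dimension is at most some finite $\bar d\ge1$. For finite families, this dimension is at most $\log_2(|\sS||\sH|)$. The number of annotations will depend on $d$, and the number of unannotated examples on $\bar d$. The notation $\Ot$ hides logarithmic factors in the displayed parameters and in $1/\delta$, where $\delta$ is the failure probability. It never hides a dependence on $\sX$ or $\sY$.

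\section{Learning methods}
\label{sec:methods}

\subsection{Two-step method}

A \emph{two-step method with $k$ candidates} first learns predictors $f_1,\dots,f_k$ from examples alone. It then uses annotations and further examples to learn a pair whose value at $x$ lies in $\{f_1(x),\dots,f_k(x),\bot\}$. The method of \citet{MACC2023} has $k=1$.

\subsection{Joint method}

Our method also annotates the outputs of a single predictor, but the annotations then determine what is predicted as well as what is rejected.
\begin{enumerate}
\item From examples alone, learn a randomized predictor $\mu$ and a randomized pair $g_v$ for every $v\in\sV$, as described in Section~\ref{sec:cover}.
\item On fresh examples $(x,y)$, draw $z\sim\mu(\cdot\mid x)$ and annotate $(x,y,z)$. Train a judge $J$ on these annotations.
\item On fresh examples, and with no further annotation, minimize the empirical value of $R_J(g_v)$ over $v\in\sV$. Return the minimizing pair $\hat g$.
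\end{enumerate}
Thus $\ell_J$ serves as a surrogate for the rejection loss $\ell_a$. The first step is designed to make this surrogate safe to minimize.

\section{Covering predictor}
\label{sec:cover}

Call $z$ a \emph{hit} for $v$ at $x$ if $v(x,z)=1$. By \eqref{eq:trans}, any hit for $v_{s,h}$ can replace $h(x)$. The following lemma gives the cost of rejecting when no hit is used.

\begin{restatable}{lemma}{Substitution}
\label{lem:sub}
Let $v=v_{s,h}$ and $w(x)=\Ind_{h(x)\ne\bot}$. Suppose that, at each $x$, the pair $g$ rejects with probability $\omega(x)$ and otherwise outputs a hit for $v$. Then, for all $(x,y)$,
\[
\ell_s(g,x,y)\le\ell_{s^\circ}(h,x,y)+w(x)\,\omega(x)\,\big(v(x,y)-p\big).
\]
\end{restatable}

Rejection is therefore harmful only where the reference is itself a hit with probability greater than $p$. On those inputs, hits can be found by imitating the references. The distribution of the references may be impossible to learn, but it can be matched on any simple family of tests.

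\begin{restatable}{lemma}{Matching}
\label{lem:match}
Let $\sT$ be a family of functions from $\sX\times\sY$ to a finite subset of $[0,1]$ that takes at most $\Pi$ distinct vectors of values on any $2n$ points, and let $\theta\in(0,1)$. There is a randomized procedure that uses $2n-1$ examples and returns a predictor $\pi\colon\sX\to\sY$ such that, for every $t\in\sT$,
\[
\E_{\pi}\E_{x}\big[t(x,\pi(x))\big]\ \ge\ (1-\theta)\E_{(x,y)\sim\sD}\big[t(x,y)\big]-\frac{\log\Pi}{\theta n}.
\]
\end{restatable}

One application is not enough, since $\pi$ may have the right number of hits and place them on the wrong inputs. We apply the lemma repeatedly, each time giving more weight to the inputs that are short of hits. The weights depend on the target, so a single sequence of predictors serves every target.

Given $\e,\delta\in(0,1)$, set
\[
\lambda=\frac{p+\e/4}{16},\qquad K=\left\lceil\frac{32\,(2+\log(2/\delta))}{\e}\right\rceil,
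\]
and choose $n=\Ot(\bar d/\e)$ such that $2\bar d\log(5nK)/n\le\e/16$. For $j=1,\dots,K$, having learned $\pi_1,\dots,\pi_{j-1}$, define for every $v\in\sV$
\begin{equation}
\label{eq:weights}
N^v_j(x)=\sum_{i<j}v(x,\pi_i(x)),\qquad
\omega^v_j(x)=\min\Big\{1,\ e^{\lambda(j-1)-N^v_j(x)}\Big\}.
\end{equation}
Learn $\pi_j$ from fresh examples by Lemma~\ref{lem:match}, with $\theta=1/2$ and the tests
\begin{equation}
\label{eq:tests}
\sT_j=\big\{(x,y)\mapsto\omega^v_j(x)\,v(x,y)\ :\ v\in\sV\big\}.
\end{equation}

On input $x$, both $\mu$ and $g_v$ first draw $j$ uniformly from $\{1,\dots,K\}$. The predictor $\mu$ then outputs $\pi_i(x)$ for $i$ uniform in $\{1,\dots,\max(j-1,1)\}$. The pair $g_v$ rejects with probability $\omega_j^v(x)$. Otherwise it outputs $\pi_i(x)$ for $i$ uniform among the $N_j^v(x)$ indices $i<j$ that give a hit. Such an index exists whenever $\omega^v_j(x)<1$.

\begin{restatable}{proposition}{Covering}
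\label{prop:cover}
The construction has the following properties.
\begin{enumerate}
\item[(i)] For all $v\in\sV$, $x\in\sX$ and $z\in\sY$, we have $g_v(z\mid x)\le\mu(z\mid x)/\lambda$.
\item[(ii)] For each $s\in\sS$ and $h\in\sH$, with probability at least $1-\delta/2$, the target $v=v_{s,h}$ satisfies $R_s(g_v)\le R_{s^\circ}(h)+\e/2$.
\end{enumerate}
\end{restatable}

The predictor $\mu$ need not cover $h$, and it may never produce the sequence $h(x)$. It covers a pair that is almost as good as $h$, with a ratio $1/\lambda$ that depends only on $c$ and $\e$.

\section{Annotation complexity}
\label{sec:bound}

\subsection{Preliminaries}

We use two standard facts \citep[see][Chapter~3]{MRT2018}. By Sauer's lemma, a family of VC dimension $D$ takes at most $(N+1)^D$ vectors of values on $N$ points. Next, suppose that a family of $[0,1]$-valued functions takes at most $\Pi$ vectors of values on any $n$ points. Let $G$ be the largest absolute difference, over the family, between the expectation and the average on $n$ i.i.d.\ points. Symmetrization, Massart's lemma and McDiarmid's inequality give
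\begin{equation}
\label{eq:uc}
\E[G]\le2\sqrt{\frac{2\log(2\Pi)}{n}},\qquad
\Pr\left[G>\E[G]+\sqrt{\frac{\log(1/\delta)}{2n}}\right]\le\delta.
\end{equation}
We also use the optimal learner for binary classification.

\begin{theorem}[\citealp{Hanneke2016}]
\label{th:pac}
For every binary family of VC dimension $d$, there is a learner that, from $O((d+\log(1/\delta))/\e)$ i.i.d.\ points labeled by a member of the family, returns a classifier with error at most $\e$ with probability at least $1-\delta$, under any distribution.
\end{theorem}

\subsection{Guarantee for an arbitrary judge}

Define the error of a judge on the annotated distribution, and the probability that $s\in\sS$ is more lenient than the annotator, by
\[
\mathrm{err}(J)=\E_{\substack{(x,y)\sim\sD\\ z\sim\mu(\cdot\mid x)}}\big|J(x,y,z)-a(x,y,z)\big|,
\qquad
\eta(s)=\Pr_{(x,y)\sim\sD}\big[\exists z\colon s(x,y,z)>a(x,y,z)\big].
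\]

\begin{restatable}{theorem}{Transfer}
\label{th:transfer}
Let the annotator $a$ be arbitrary, and let $J$ be trained in any way in the second step of the joint method. With $\Ot(\bar d/\e^2)$ examples in the first and third steps, with probability at least $1-\delta$,
\[
R_a(\hat g)\ \le\ \inf_{s\in\sS,\,h\in\sH}\big[R_{s^\circ}(h)+\eta(s)\big]+\e+\frac{128}{1-c+\e}\,\mathrm{err}(J).
\]
\end{restatable}

The judge need not belong to $\sS$ or be transitive. Although $\hat g$ is optimized against $J$, its true loss is controlled by the ordinary held-out error of $J$. The annotator need not be transitive either. If $A_{x,y}$ equals the class of $y$ under some equivalence relation in $\sS$ outside a set of examples of probability $\eta_0$, then the infimum is at most $\inf_{h\in\sH}R_a(h)+2\eta_0$.

\subsection{Bound}

Training the judge with Theorem~\ref{th:pac} gives the first half of our main result. The second half shows that no method does better.

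\begin{restatable}{theorem}{Main}
\label{th:main}
Let $c,\e,\delta\in(0,1)$ and $d\ge1$.
\begin{enumerate}
\item[(i)] For every $\sS$ of VC dimension at most $d$, every $\sH$ with $\bar d<\infty$, every $\sD$ and every $a\in\sS$, the joint method with
\[
O\left(\frac{d+\log(1/\delta)}{\e\,(1-c+\e)}\right)
\]
annotations, one per example, and $\Ot(\bar d/\e^2)$ unannotated examples satisfies $R_a(\hat g)\le\inf_{h\in\sH}R_{a^\circ}(h)+\e$ with probability at least $1-\delta$. For equivalence relations, this reads
\[
R_a(\hat g)\le\inf_{h\in\sH}R_a(h)+\e.
\]
\item[(ii)] Let $\e\le c/1024$. There are a distribution $\sD$, a family $\sS$ of equivalence relations of VC dimension at most $d$, and a family $\sH$ with $\bar d=O(d\log(1/\e))$ such that the following holds. Every learner that knows $\sD$ and requests at most $2^{-21}d/(\e(1-c+\e))$ annotations has, for some $a\in\sS$, $R_a(\hat g)>\inf_{h\in\sH}R_a(h)+\e$ with probability greater than $1/3$.
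\end{enumerate}
\end{restatable}

For constant $\delta\le1/3$, the two bounds match up to a universal constant. In particular, adaptive annotation gains at most a constant factor in the worst case.

Part (i) also applies to training procedures with no useful complexity bound. Let $\sS$ be a finite family of equivalence relations, and take any procedure that produces a pair $h_s$ when it is told the relation $s$. Run it for each $s$ on a separate sample, and set $\sH=\{h_s\colon s\in\sS\}$. Then $d$ and $\bar d$ are $O(\log|\sS|)$, and the joint method comes within $\e$ of what that procedure achieves with free and unlimited access to the annotator.

\section{Price of a fixed predictor}
\label{sec:price}

We can now say how much is lost by fixing the predictor before annotating. Define
\[
\Gamma_k(c)=\max_{q\in[0,1]}(1-q)^k(q-p)=\frac{k^k}{(k+1)^{k+1}}\,c^{k+1},
\]
where the maximum is reached at $1-q=kc/(k+1)$. In particular, $\Gamma_1(c)=c^2/4$.

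\begin{restatable}{theorem}{Price}
\label{th:price}
Let $k\ge1$ and $c,\e\in(0,1)$.
\begin{enumerate}
\item[(i)] For every family $\sS$ of equivalence relations and every $\sH$ with $\bar d<\infty$, there is a two-step method with $k$ candidates, using $\Ot(k\bar d/\e^4)$ examples and $\Ot(k\bar d/\e^2)$ annotations, such that for all $\sD$ and $a\in\sS$,
\[
\E[R_a(\hat g)]\le\inf_{h\in\sH}R_a(h)+\Gamma_k(c)+\e.
\]
\item[(ii)] There are a distribution $\sD$, a finite family $\sS$ of equivalence relations and a finite $\sH$ such that every two-step method with $k$ candidates, with any number of examples and annotations, has for some $a\in\sS$
\[
\E[R_a(\hat g)]\ge\inf_{h\in\sH}R_a(h)+\Gamma_k(c)-\e.
\]
\end{enumerate}
\end{restatable}

A two-step method thus cannot converge to the joint optimum in general. Its gap is, however, of second order in $c$, whereas rejecting everything can lose $c$. At the cost $c=0.07$ highlighted in the experiments of \citet{MACC2023}, the gap is about $0.0012$, and each further candidate multiplies it by less than $c$. For $k=1$, the second step in (i) simply minimizes their induced rejection loss over rejectors derived from $\sV$. The guarantee comes from the way the predictor is trained.

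\section{Role of transitivity and paraphrasing}
\label{sec:limits}

Our guarantee relative to $\inf_h R_a(h)$ uses transitivity, and the learned pair may output sequences that no pair in $\sH$ outputs. Neither feature can be removed.

\begin{restatable}{theorem}{Limits}
\label{th:limits}
Consider either of the following settings.
\begin{enumerate}
\item[(i)] Each $s\in\sS$ is a copy of a given finite relation that is reflexive and symmetric but not transitive, extended by equality to the other outputs. Targets are defined with $s^\circ=s$, and the learner is unrestricted.
\item[(ii)] Each $s\in\sS$ is an equivalence relation, and the learned pair must take its value at $x$ in $\{h(x)\colon h\in\sH\}\cup\{\bot\}$.
\end{enumerate}
For every $N\ge2$, there is a problem with $|\sS|=|\sH|=N$, $d=1$, $\bar d$ bounded independently of $N$, and $\min_{h\in\sH}R_a(h)=0$ for all $a\in\sS$, on which every learner with $m$ annotations has, for some $a\in\sS$,
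\[
\E[R_a(\hat g)]\ge\min\{c,1/2\}\Big(1-\frac{m+1}{N}\Big).
\]
\end{restatable}

In both settings, the number of annotations needed is proportional to the number of predictors. Part (i) also settles the case of distances. By Theorem~\ref{th:main}, a learner judged at tolerance $2$ competes with the best pair judged at tolerance $1$. A reflexive symmetric relation defines a metric, with distinct outputs at distance $1$ if they are related and $2$ otherwise, and thresholding this metric at any tolerance in $[1,2)$ gives back the relation. Hence the factor $2$ cannot be lowered.

\section{Conclusion}

We showed that a predictor and a rejector can be learned jointly when correctness is known only through an annotator. The results are:
(1) a bound on the rejection loss in terms of the held-out error of any judge, with no coverage assumption;
(2) the minimax number of annotations, up to a constant factor;
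(3) the exact minimax price of fixing $k$ candidates before annotating;
(4) lower bounds showing the need for transitivity and for paraphrasing.

Evaluating each predictor $\pi_j$ requires solving a min-max problem over outputs and targets. It remains open for which families of similarity measures the same guarantees can be obtained in polynomial time.

\newpage
\appendix

\section{Covering predictor proofs}

\subsection{Replacing an output by a hit}

\Substitution*

\begin{proof}
If $h(x)=\bot$, there is no hit at $x$, so $g$ rejects and both sides equal $c$. Suppose that $h(x)\ne\bot$, so that $\ell_{s^\circ}(h,x,y)=1-v(x,y)$. If $z$ is a hit and $v(x,y)=1$, then $s^\circ(x,y,h(x))=s^\circ(x,z,h(x))=1$, and \eqref{eq:trans} gives $s(x,y,z)=1$. Thus $s(x,y,z)\ge v(x,y)$ for every hit $z$, and
\[
\ell_s(g,x,y)\le c\,\omega(x)+(1-\omega(x))(1-v(x,y))=1-v(x,y)+\omega(x)\,(v(x,y)-p).\qedhere
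\]
\end{proof}

\subsection{Matching the references}

\Matching*

\begin{proof}
Let $(x_i,y_i)_{i\le n}$ be the first $n$ examples. For $\mathbf x'\in\sX^n$ and $\mathbf z\in\sY^n$, define
\[
\Delta(\mathbf x',\mathbf z)=\max_{t\in\sT}\ \sum_{i=1}^n\big[(1-\theta)\,t(x_i,y_i)-t(x_i',z_i)\big].
\]
This function takes finitely many values. Let $\sigma(\mathbf x')$ be its first minimizer over $\mathbf z$ in a fixed enumeration of $\sY^n$. The procedure draws $I$ uniformly from $\{1,\dots,n\}$ and places the inputs of the remaining $n-1$ examples in the coordinates of $\mathbf x'$ other than $I$. To compute $\pi(x)$, it sets $x'_I=x$ and returns $\sigma_I(\mathbf x')$.

Let $x$ be the input of a fresh example, and let $\mathbf y'$ list the references of the inputs in $\mathbf x'$. The examples $(x'_i,y'_i)_{i\le n}$ are i.i.d., and are independent of $I$ and of the first $n$ examples. Hence, for every $t\in\sT$,
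\begin{align*}
\E[t(x,\pi(x))]
=\frac1n\E\sum_{i=1}^n t\big(x'_i,\sigma_i(\mathbf x')\big)
&\ge(1-\theta)\E[t(x,y)]-\frac1n\E\big[\Delta(\mathbf x',\sigma(\mathbf x'))\big]\\
&\ge(1-\theta)\E[t(x,y)]-\frac1n\E\big[\Delta(\mathbf x',\mathbf y')\big].
\end{align*}
By Jensen's inequality, it remains to prove that $\E[e^{\theta\Delta(\mathbf x',\mathbf y')}]\le\Pi$.

Exchange $(x_i,y_i)$ and $(x'_i,y'_i)$ with probability $1/2$, independently for each $i$. This does not change the distribution. Condition on the $2n$ examples before the exchanges, and bound the exponential of the maximum by the sum of the exponentials over the at most $\Pi$ vectors of values. Consider one such vector, with values $\alpha,\beta\in[0,1]$ on the two examples of index $i$. Index $i$ contributes to its expectation the factor
\[
\tfrac12e^{\theta((1-\theta)\alpha-\beta)}+\tfrac12e^{\theta((1-\theta)\beta-\alpha)}
=e^{-\theta^2(\alpha+\beta)/2}\cosh\big(\theta(1-\tfrac\theta2)(\alpha-\beta)\big).
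\]
This is at most $1$, since $\cosh u\le e^{u^2/2}$ and $(\alpha-\beta)^2\le\alpha+\beta$. Each vector therefore contributes at most $1$ to the sum.
\end{proof}

\subsection{Properties of the construction}

\Covering*

\begin{proof}
(i) Fix $x$ and the index $j$ drawn by both $\mu$ and $g_v$. If $\omega_j^v(x)=1$, then $g_v$ rejects. Otherwise $j\ge2$ and $N_j^v(x)>\lambda(j-1)$. In that case $g_v$ selects each $i<j$ with probability at most $1/(\lambda(j-1))$, while $\mu$ selects it with probability $1/(j-1)$. Summing over the indices $i$ with $\pi_i(x)=z$ and averaging over $j$ proves (i).

(ii) Write $\omega_j=\omega_j^v$, $b_j(x)=v(x,\pi_j(x))$ and $w(x)=\Ind_{h(x)\ne\bot}$. Note that $wv=v$ and $wb_j=b_j$. With expectations taken over $(x,y)\sim\sD$ only, define
\[
U_j=\E[\omega_j(x)\,v(x,y)],\qquad X_j=\E[\omega_j(x)\,b_j(x)],\qquad W_j=\E[w(x)\,\omega_j(x)].
\]
These random variables lie in $[0,1]$. By Lemma~\ref{lem:sub},
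\begin{equation}
\label{eq:excess}
R_s(g_v)-R_{s^\circ}(h)\le\frac1K\sum_{j=1}^K(U_j-pW_j).
\end{equation}
We first bound the $U_j$ by the $X_j$, and then the $X_j$ by the $W_j$.

Given the first $j-1$ rounds, the values of a test in $\sT_j$ on $2n$ points are determined by the values of its target on at most $2nj$ points. By Sauer's lemma, we can take $\Pi=(5nK)^{\bar d}$ in Lemma~\ref{lem:match}. The conditional expectation $\bar X_j$ of $X_j$ given those rounds thus satisfies $\bar X_j\ge U_j/2-\e/16$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the conditional expectation of $e^{\bar X_j/2-X_j}$ is at most $1$. By Markov's inequality, $\sum_j(\bar X_j/2-X_j)\le\log(2/\delta)$ with probability at least $1-\delta/2$. On that event,
\begin{equation}
\label{eq:UX}
\sum_{j=1}^K U_j\le4\sum_{j=1}^K X_j+4\log(2/\delta)+\frac{K\e}{8}.
\end{equation}

Next, let $\phi(u)=\min\{1,e^{-u}\}$ and $\Phi(u)=\int_u^\infty\phi$, so that $\Phi\ge0$ and $\Phi(0)=1$. For $t\ge0$, we have $\phi(u+t)\ge e^{-t}\phi(u)$ and $\phi(u-t)\le e^t\phi(u)$. Fix $x$ and set $Z_j=N_j^v(x)-\lambda(j-1)$ for $j\le K+1$. Then $Z_1=0$, $Z_{j+1}=Z_j+b_j-\lambda$ and $\omega_j=\phi(Z_j)$. Since $\lambda<0.1$,
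\[
\Phi(Z_{j+1})-\Phi(Z_j)\le
\begin{cases}
-(1-e^{-(1-\lambda)})\,\omega_j\le-\omega_j/2 & \text{if } b_j=1,\\
(e^\lambda-1)\,\omega_j\le2\lambda\,\omega_j & \text{if } b_j=0.
\end{cases}
\]
Summing over $j$ gives $\sum_j\omega_jb_j\le2+4\lambda\sum_j\omega_j$. Multiplying by $w(x)$ and taking the expectation over $x$ yields
\begin{equation}
\label{eq:XW}
\sum_{j=1}^K X_j\le2+4\lambda\sum_{j=1}^K W_j.
\end{equation}
By \eqref{eq:UX}, \eqref{eq:XW} and $16\lambda=p+\e/4$, the right-hand side of \eqref{eq:excess} is at most
\[
\frac\e4+\frac{8+4\log(2/\delta)}{K}+\frac\e8\le\frac\e2.\qedhere
\]
\end{proof}

\section{Annotation complexity proofs}

\subsection{Guarantee for an arbitrary judge}

\Transfer*

\begin{proof}
By Proposition~\ref{prop:cover}(i), for all $v\in\sV$,
\begin{equation}
\label{eq:transfer}
|R_J(g_v)-R_a(g_v)|\le\E\sum_{z\in\sY} g_v(z\mid x)\,\big|J(x,y,z)-a(x,y,z)\big|\le\frac{\mathrm{err}(J)}{\lambda}.
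\end{equation}
Condition on the first two steps. The loss $\ell_J(g_v,x,y)$ depends on $v$ only through the $K$ values $v(x,\pi_i(x))$. On $n'$ examples, these losses thus take at most $(Kn'+1)^{\bar d}$ vectors of values, and an empirical minimizer exists. By \eqref{eq:uc}, with $n'=\Ot(\bar d/\e^2)$, all empirical losses are within $\e/4$ of their expectations with probability at least $1-\delta/2$. On that event, $R_J(\hat g)\le R_J(g_v)+\e/2$ for all $v$.

Fix $s\in\sS$ and $h\in\sH$, and let $v=v_{s,h}$. By the definition of $\eta$, we have $R_a(g_v)\le R_s(g_v)+\eta(s)$. Using \eqref{eq:transfer} twice and then Proposition~\ref{prop:cover}(ii), we obtain, with probability at least $1-\delta$,
\[
R_a(\hat g)\le R_a(g_v)+\frac\e2+\frac{2\,\mathrm{err}(J)}{\lambda}
\le R_{s^\circ}(h)+\eta(s)+\e+\frac{2\,\mathrm{err}(J)}{\lambda}.
\]
Here $2/\lambda\le128/(p+\e)$. Finally, take a sequence of choices $(s,h)$ along which $R_{s^\circ}(h)+\eta(s)$ is non-increasing and tends to its infimum. The events on which $R_a(\hat g)$ satisfies the last bound are nested, so their intersection has probability at least $1-\delta$.
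\end{proof}

\subsection{Matching upper and lower bounds}

\Main*

\begin{proof}[Proof of (i)]
Apply Theorem~\ref{th:transfer} with $\e/2$ and $\delta/2$, and take $s=a$, for which $\eta(s)=0$. Given the first step, the annotated triples are i.i.d.\ and labeled by a member of $\sS$. By Theorem~\ref{th:pac}, the stated number of annotations gives $\mathrm{err}(J)\le\e(p+\e)/512$ with probability at least $1-\delta/2$. The last term of the bound is then $128\,\mathrm{err}(J)/(p+\e/2)\le\e/2$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $N=\lfloor1/(128\e)\rfloor$. Then $N\ge8$ and $N\ge1/(256\e)\ge4/c$. The inputs are split into $d$ blocks, each of probability $1/d$. In each block we specify a default relation and $Q$ \emph{alternatives}. A member of $\sS$ selects one alternative in every block, and $\sH$ contains one Bayes-optimal pair for each member of $\sS$. The \emph{regret} of a pair $g$ in a block is its expected loss given the block, minus the Bayes loss. We will ensure three properties.
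\begin{enumerate}
\item[(a)] $2^{-16}/(\e(p+\e))\le Q\le N^2$.
\item[(b)] On each triple, at most one alternative differs from the default.
\item[(c)] The regret of any $g$ in a block is at least $\xi/(16N)$, where $\xi\in[0,1]$ depends on $g$ and on the selected alternative. The average of $\xi$ over any set of at least $Q/2$ alternatives is at least $1/2$.
\end{enumerate}

\emph{Construction for $p\le1/8$.} Let $M=\min\{N,\lfloor1/(2p)\rfloor\}$, so that $M\ge4$ and $M\ge1/(256(p+\e))$. A block is a single input. There are $M$ heavy outputs, each with reference probability $1/(2M)$, and $N$ light outputs, each with reference probability $1/(2N)$. The default is equality, and an alternative merges one heavy output with one light output. Thus $Q=MN$, and (a) and (b) hold.

The two merged outputs have loss $1-\frac1{2M}-\frac1{2N}$. Every other output has loss at least $1-\frac1{2M}$, and so does rejection, because $p\le\frac1{2M}$. Let $\xi$ be the probability that $g$ returns neither merged output. The regret is at least $\xi/(2N)$. Each output is merged in at most $N$ alternatives, so the average of $1-\xi$ over at least $MN/2$ alternatives is at most $2/M\le1/2$. This proves (c).

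\emph{Construction for $p>1/8$.} A block has $N$ equally likely inputs, and the reference is uniform over a set $\sY$ of $16$ outputs. By default, all outputs are equivalent. Alternative $i$ replaces this relation by equality at the $i$th input. Thus $Q=N$, and (a) and (b) hold.

Let $\alpha_l$ be the probability that $g$ rejects at input $l$. Under alternative $i$, any output has loss $15/16$ at input $i$ and loss $0$ elsewhere. Since $4/N\le c<7/8$, the regret is
\[
\frac1N\Big[(1-\alpha_i)\big(\tfrac{15}{16}-c\big)+c\sum_{l\ne i}\alpha_l\Big]\ge\frac{\xi}{16N},
\qquad
\xi=\min\Big\{1,\ 1-\alpha_i+\frac4N\sum_{l\ne i}\alpha_l\Big\}.
\]
If $\sum_l\alpha_l\le N/4$, the average of $\alpha_i$ over at least $N/2$ indices is at most $1/2$. Otherwise, $\xi\ge\frac4N(\frac N4-1)\ge\frac12$ for every $i$. This proves (c).

\emph{Dimensions.} Shattering two triples of one block would require two alternatives that both differ from the default on the first triple, contradicting (b). Hence $\sS$ has VC dimension at most $d$. Also $|\sV|\le Q^{2d}$, so $\bar d=O(d\log(1/\e))$.

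\emph{Lower bound.} Select the alternatives independently and uniformly. Fix the internal randomness of the learner and its examples, which are independent of this selection. By (a), it requests $m\le dQ/32$ annotations. By (b), each annotation can be answered with at most one \emph{probe}, which asks whether a given alternative was selected in a given block. Call a block \emph{open} if it has received at most $Q/2$ probes and none has succeeded. Given the history of the probes, the alternative of an open block is uniform over a set of size at least $Q/2$.

A probe in an open block therefore succeeds with probability at most $2/Q$. In addition, at most $2m/Q$ blocks receive more than $Q/2$ probes. The expected number of blocks that are not open at the end is thus at most $4m/Q\le d/8$. Let $\bar\xi\in[0,1]$ be the average of $\xi$ over the blocks for the returned pair, which is determined by the history. By (c), $\E[\bar\xi]\ge7/16$, and so
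\[
\Pr[\bar\xi>1/8]\ge\frac{7/16-1/8}{7/8}=\frac5{14}>\frac13.
\]
On this event, the excess loss is greater than $1/(128N)\ge\e$. The bound holds on average over $a\in\sS$, and hence for some $a$.
\end{proof}

\section{Fixed predictor proof}

\Price*

\begin{proof}[Proof of (i)]
We use the tests \eqref{eq:tests} with different weights, and a mixing step in the style of \citet{FW1956}. Set $\gamma=\e/(2k)$, $K=\lceil8k/\e^2\rceil$ and $\theta=\e/8$, and take the smallest $n$ with $\bar d\log(5nK)/(\theta n)\le\e/8$. Let $\nu_1$ be the point mass at an arbitrary predictor. For $j=1,\dots,K$, define
\[
q_j^v(x)=\Pr_{f\sim\nu_j}[v(x,f(x))=1],\qquad \omega_j^v(x)=(1-q_j^v(x))^k.
\]
Learn $\pi_j$ from fresh examples by Lemma~\ref{lem:match} with the tests \eqref{eq:tests}, and let $\nu_{j+1}$ be the mixture of $\nu_j$, with weight $1-\gamma$, and the point mass at $\pi_j$, with weight $\gamma$. Since $\nu_j$ is supported on at most $j$ predictors, we can again take $\Pi=(5nK)^{\bar d}$. The first step ends by drawing $j$ uniformly from $\{1,\dots,K\}$ and then $f_1,\dots,f_k$ independently from $\nu_j$.

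Let $g'_v$ output the first hit for $v$ among $f_1(x),\dots,f_k(x)$, and reject if there is none. The second step annotates all $k$ outputs on $n'$ fresh examples, and returns the pair $g'_v$ with the smallest empirical loss $\ell_a$. These losses take at most $(kn'+1)^{\bar d}$ vectors of values. By \eqref{eq:uc}, $kn'=\Ot(k\bar d/\e^2)$ annotations ensure that $\E[R_a(\hat g)]\le\E[R_a(g'_v)]+\e/4$ for every $v$.

Fix $h\in\sH$ and let $v=v_{a,h}$. Drop the superscript $v$, and write $b_j=v(x,\pi_j(x))$ and $w=\Ind_{h(x)\ne\bot}$. Given $j$ and $\nu_j$, the candidates contain no hit at $x$ with probability $\omega_j(x)$. By Lemma~\ref{lem:sub} and then Lemma~\ref{lem:match}, with expectations over both training and $(x,y)$,
\[
\E[R_a(g'_v)]-R_a(h)
\le\frac1K\sum_{j=1}^K\E\big[w\,\omega_j\,(v(x,y)-p)\big]
\le\frac\e4+\frac1K\sum_{j=1}^K\E\big[w\,\omega_j\,(b_j-p)\big].
\]
Split $b_j-p=(q_j-p)+(b_j-q_j)$. By the definition of $\Gamma_k$, we have $w\,\omega_j(q_j-p)\le\Gamma_k(c)$. For the other term, let $\Psi(q)=(1-q)^{k+1}/(k+1)$. On $[0,1]$, we have $0\le\Psi\le1$, $\Psi'(q)=-(1-q)^k$ and $\Psi''\le k$. Since $q_{j+1}=q_j+\gamma(b_j-q_j)$, Taylor's theorem gives
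\[
\Psi(q_{j+1})\le\Psi(q_j)-\gamma\,\omega_j(b_j-q_j)+\frac{k\gamma^2}{2}.
\]
Summing over $j$, we get for every $x$
\[
\frac1K\sum_{j=1}^K\omega_j(b_j-q_j)\le\frac1{\gamma K}+\frac{k\gamma}2\le\frac\e2.
\]
Thus $\E[R_a(\hat g)]\le R_a(h)+\Gamma_k(c)+\e$ for every $h\in\sH$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $q=1-kc/(k+1)$, so that $p<q<1$, and let $N$ be large. There is one input, and the reference is uniform over $\sY=\{1,\dots,N\}$. For each $B\subseteq\sY$ of size $b=\lceil qN\rceil$, the family $\sS$ contains the relation whose classes are $B$ and singletons. The family $\sH$ consists of the constant predictors, which never reject. The optimal loss is $1-b/N<c$, and no pair has a smaller loss.

Draw $B$ uniformly. The candidates are learned from examples alone, so they are independent of $B$. They all lie outside $B$ with probability at least $\prod_{i=0}^{k-1}\frac{N-b-i}{N-i}$, which tends to $(1-q)^k$ as $N\to\infty$. In that case, the returned pair has loss at least $\min\{c,1-1/N\}=c$. The expected excess loss is therefore at least a quantity that tends to $(1-q)^k(q-p)=\Gamma_k(c)$. For $N$ large enough it is at least $\Gamma_k(c)-\e$ on average over $B$, and hence for some $B$.
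\end{proof}

\section{Transitivity and paraphrasing proof}

\Limits*

\begin{proof}
Both problems have one input and disjoint sets of outputs $B_1,\dots,B_N$. We take $\sS=\{s_1,\dots,s_N\}$ and $\sH=\{h_1,\dots,h_N\}$.

In setting (i), the given relation has distinct elements $y_1,y_2,z$ such that $z$ is related to $y_1$ and $y_2$, which are not related to each other. The reference is uniform over $\{y_1,y_2\}$. Each $B_i$ is a copy of the elements other than $y_1$ and $y_2$. The relation $s_i$ is the given relation on $\{y_1,y_2\}\cup B_i$, extended by equality. The pair $h_i$ outputs the copy of $z$ in $B_i$, and has loss $0$ under $s_i$. Any output outside $B_i$ has loss at least $1/2$ under $s_i$.

In setting (ii), $\sY=\{0,1,\dots,N\}$, the reference is always $0$, and $B_i=\{i\}$. The relation $s_i$ merges $0$ with $i$, and $h_i$ outputs $i$. Under $s_i$, the pair $h_i$ has loss $0$, and any permitted output outside $B_i$ has loss $1$.

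In both settings, each triple is labeled differently from equality by at most one $s_i$, so $d=1$. Each target is the indicator of a set whose size is bounded independently of $N$, so $\bar d$ is bounded as well.

We may assume that $m<N$. Fix the internal randomness of the learner and its examples, whose distribution does not depend on $i$. Run the learner with all annotations answered according to equality, and let $g$ be its output. For all but at most $m$ indices $i$, the run under $s_i$ is identical and also returns $g$. Since $\sum_i g(B_i\mid x)\le1$, the probability of an output in $B_i$ under $s_i$ is at most $(m+1)/N$ on average over $i$. Every other available decision has loss at least $\min\{c,1/2\}$, which proves the bound.
\end{proof}

\end{document}
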